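\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\op}[1]{\textnormal{\textsc{#1}}}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\seq}{\mathit{seq}}
\newcommand{\val}{\mathit{val}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\hndl}{\mathit{hndl}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Ticket}{\mathit{Ticket}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\won}{\mathit{won}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\old}{\mathit{old}}
\newcommand{\new}{\mathit{new}}

\title{A Short Proof for Durable Writable LL/SC and CAS\\ with Dynamic Joining}
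\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jayanti, Jayanti, and Jayanti showed that writable CAS and writable LLSC objects have durable, detectable implementations that take constant time per operation and let new processes join at any time. For $m$ objects and $n$ participating processes, the space is $O(m+n)$ for CAS and for LLSC with external contexts, and $O(m+n+C)$ for standard LLSC with $C$ stored contexts. We give a short, self-contained proof of this theorem under the same assumptions: double-width hardware CAS, counters that do not overflow, and, for standard LLSC only, a private constant-time, linear-space dictionary.

We rearrange their construction so that it never looks at the response of a hardware CAS, and so that each of its updates is harmless to repeat. A crashed process can then resume from a checkpoint. One lemma thus takes care of recovery and detection, and what remains is a crash-free linearizability argument that serves for CAS and LLSC together.
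\end{abstract}

\section{Introduction}

On a machine with non-volatile memory (NVM), a crash destroys the registers of a process and spares the shared memory. A process that crashes next to a compare-and-swap instruction therefore wakes up not knowing whether the instruction succeeded, or even whether it ran. A \emph{durable} object resolves this uncertainty through two extra methods: \op{Recover} settles the interrupted operation, and \op{Detect} reports its outcome.

\paragraph{Writable CAS and LLSC.}
We consider three types of object. Each has a value, which $\op{Write}(v)$ sets to $v$, returning $\true$.
\begin{itemize}
\item \emph{Writable CAS.} $\op{Read}()$ returns the value. $\op{CAS}(\old,\new)$ returns whether the value is $\old$, and if so replaces it by $\new$.
\item \emph{Writable LLSC.} The state includes a set of processes, called the context, which starts out empty. $\op{LL}()$ puts the caller in the context and returns the value. $\op{VL}()$ returns whether the caller is in the context. $\op{SC}(v)$ gives the same response, and sets the value to $v$ if the response is $\true$. Every \op{Write} and every successful \op{SC} empties the context.
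\item \emph{External Context (EC) Writable LLSC.} The state includes a sequence number. $\op{ECLL}()$ returns the value and this number. $\op{ECVL}(s)$ returns whether the number is $s$. $\op{ECSC}(s,v)$ gives the same response, and sets the value to $v$ if the response is $\true$. Every \op{Write} and every successful \op{ECSC} increases the number by some positive amount.\footnote{The amount need not be an integer, although only integers are ever returned. The algorithm of \cite{JJJ} needs the same reading of the specification: there, two concurrent writes can together take the number from $0$ to $1$.}
\end{itemize}

\paragraph{Previous work and the state of the art.}
Attiya, Ben-Baruch, and Hendler \cite{ABH} gave the first durable CAS object. Their algorithm, like those of Ben-David et al.\ \cite{BBFW} and Ben-Baruch et al.\ \cite{BHR}, is for a fixed set of $N$ processes. Of these three works only \cite{BBFW} supports \op{Write} on a CAS object, using $O(m+N^2)$ space for $m$ objects.

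Jayanti, Jayanti, and Jayanti \cite{JJJ} removed the need to fix the processes in advance, reduced the space to a constant per object and per process, and obtained the first durable LLSC objects. They begin with a durable non-writable object, \op{DurEC}. Each of their writable objects \op{DurECW} and \op{DuraCAS} nests two copies of it, and a wrapper, \op{DuraLL}, gives standard LLSC. In their arXiv paper, the three correctness proofs take 38 lemmas and 21 pages, and detectability rests on a five-part invariant whose inductive proof is omitted. We know of no shorter proof of their theorem in the literature.

\paragraph{Our contribution.}
We prove their theorem with seven short lemmas. Assume double-width CAS, counters that do not overflow, and, for standard LLSC, a private constant-time, linear-space dictionary. Theorem~\ref{thm:main} gives durably linearizable, detectable implementations of all three types with the following properties.
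\begin{enumerate}
\item \underline{Constant time}: every method, \op{Recover} and \op{Detect} included, is wait-free and takes $O(1)$ steps.
\item \underline{Dynamic joining}: neither the names nor the number of the processes is known in advance.
\item \underline{Full-word values}: no bit of a value is reserved for the implementation.
\item \underline{Adaptive space}: $m$ objects and $n$ participants need $O(m+n)$ words, or $O(m+n+C)$ words for standard LLSC with $C$ stored contexts.
\end{enumerate}
The non-writable EC object of \cite{JJJ} is the special case in which nobody calls \op{Write}. What we prove is that such implementations exist. Simplifying the algorithms is part of the proof, so we do not re-verify the pseudocode of \cite{JJJ}.

\paragraph{Our approach.}
The shape of our algorithm comes from \cite{JJJ}. From there we take per-process handles, the use of one cell to elect an update and another to hold the state, and a write buffer that is tracked by a bit and helped twice. We also take the two measures that protect a \op{CAS} from writes of the current value: such a write returns early, and the \op{CAS} tries twice. Two changes make the proof short.

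First, \emph{crashes are dealt with once, at the level of single instructions.} Blelloch et al.\ \cite{BGGMS} checkpoint a program by alternating between two copies of its registers, and observe that a CAS whose response is ignored is better suited to re-execution than an ordinary CAS. Ben-David et al.\ \cite{BBFW} extend checkpointing to general concurrent programs, using a recoverable CAS object as an ingredient. We go in the opposite direction and obtain the recoverable object from checkpointing, by making all of its updates safe to repeat. A process learns that it won an election from a mark in its handle, made by a CAS as in the notification step of \cite{BBFW}. This removes the nested recovery of \cite{JJJ}, its two kinds of handle, the coupling of sequence numbers to detection counters, and all three detectability proofs. The write buffer becomes a plain memory cell.

Second, \emph{a writer empties the buffer before it tries to fill it.} A writer that reads the number $j-1$ from the buffer can then be linearized when the $j$th buffered value is applied, whether or not that value is its own. This one rule replaces the separate analyses of installing and hitchhiking writes in \cite{JJJ}.

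\subsection{Other Related Work}

Linearizability is due to Herlihy and Wing \cite{HW}, its durable form to Izraelevitz et al.\ \cite{IMS}, and detectability to Friedman et al.\ \cite{FHMP}. The argument that two attempts suffice to get an announced operation applied is classical; see Herlihy \cite{Her}. Without crash recovery, Jayanti \cite{Jay} built writable LL/SC from two non-writable objects, and Aghazadeh et al.\ \cite{AGW} gave a general way of adding writes. More recently, Bencivenga and Woelfel \cite{BW} added a swap operation to a randomized LL/SC algorithm with bounded tags. Hadzilacos et al.\ \cite{HTT} use per-process response cells, similar to our tickets, in universal constructions for an unknown set of processes. The Memento framework \cite{Memento} composes checkpoints with a detectable CAS primitive.

\section{Model}\label{sec:model}

We use the model and the correctness conditions of the arXiv version of \cite{JJJ}. Asynchronous processes apply atomic reads, writes, and CAS instructions to \emph{cells} of NVM, each at most two words wide. A value or a pointer fills one word. As in \cite{JJJ}, a counter together with one extra bit fits in a word and never overflows. A record of constant size can be allocated in constant time, and objects and handles are never freed. For standard LLSC only, and again as in \cite{JJJ}, each process has a private dictionary in NVM with constant-time operations and linear space.

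Processes crash independently and any number of times. A crash erases the registers of the process and leaves NVM intact. A process that crashes during an operation calls \op{Recover} on each restart until one such call returns, and at that moment the operation is \emph{complete}. Time bounds refer to a single call of a method.

An implementation is \emph{durably linearizable} if each operation takes effect atomically between its invocation and its completion, except that a crashed or pending operation may instead have no effect. It is \emph{detectable} if the following holds whenever a process calls \op{Detect} just before an operation and just after its completion, obtaining $(d_1,r_1)$ and $(d_2,r_2)$. Either $d_2>d_1$ and the operation took effect with response $r_2$, or $d_2=d_1$ and the operation is safe to repeat. In our implementations the second case arises only for operations that had no effect at all.

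Following \cite{BGGMS}, we write $\op{Cam}(A,a,b)$, for \emph{compare-and-modify}, to mean a hardware CAS of cell $A$ from $a$ to $b$ whose response is discarded.

\section{Handles for recovery and detection}\label{sec:handles}

A process joins by calling \op{CreateHandle}, which allocates a record of constant size, its \emph{handle}. It passes a pointer $h$ to this record to every method that it calls, including \op{Recover}. In this section we use the handle to make an ordinary algorithm durable.

Let $\mathcal A$ be a deterministic algorithm for the crash-free model, whose operations use $O(1)$ words of local variables. Suppose that $\mathcal A$ modifies memory only by writes and \op{Cam}s. We call these instructions \emph{updates}. Note that an update has no response.

\begin{definition}
An update of $\mathcal A$ is \emph{repeatable} if, in every crash-free execution and at every moment when that update is the latest instruction of some process, executing it again would leave the memory unchanged.
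\end{definition}

A \emph{frame} consists of a program counter and local variables for $\mathcal A$, a counter $d$, and a response $r$. Between operations the program counter is $\idle$. The final instruction of an operation stores the response in $r$, increments $d$, and sets the program counter to $\idle$. A handle holds two frames $F[0],F[1]$ and a bit $\cur$ that selects the \emph{current} frame, which is initially idle with $d=0$. Algorithm~\ref{alg:check} runs $\mathcal A$ on this frame and saves it after every instruction. A process performs an operation $\alpha$ by calling $\op{Apply}(h,\alpha)$.

\begin{algorithm}[ht]
\caption{Running $\mathcal A$ with checkpoints.}\label{alg:check}
\begin{tabular}{l}
\kw{procedure} $\op{Commit}(h,f)$\\
\qquad copy $f$ into $h.F[1-h.\cur]$, word by word; \ then $h.\cur\gets 1-h.\cur$\\[3pt]
\kw{procedure} $\op{Apply}(h,\alpha)$\\
\qquad $f\gets h.F[h.\cur]$; \ put the entry point, object, and arguments of $\alpha$ in $f$; \ $\op{Commit}(h,f)$\\
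\qquad $\op{Recover}(h)$; \ \kw{return} $h.F[h.\cur].r$\\[3pt]
\kw{procedure} $\op{Recover}(h)$\\
\qquad $f\gets h.F[h.\cur]$\\
\qquad \kw{while} $f$ is not idle: \ execute the next instruction of $\mathcal A$ on $f$; \ $\op{Commit}(h,f)$\\[3pt]
\kw{procedure} $\op{Detect}(h)$\\
\qquad \kw{return} the pair $(d,r)$ in $h.F[h.\cur]$
\end{tabular}
\end{algorithm}

\begin{lemma}\label{lem:check}
Suppose that $\mathcal A$ is linearizable, its operations take $O(1)$ steps, and its updates are repeatable. Then Algorithm~\ref{alg:check} is durably linearizable and detectable, its methods take $O(1)$ steps, and it adds $O(1)$ words per process.
\end{lemma}

\begin{proof}
The time and space bounds are immediate. The current frame changes atomically, when $\cur$ is flipped. So once \op{Apply} has made its first commit, all that a crash can do is make the process attempt one instruction of $\mathcal A$ again, from the same frame.

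Fix an execution $E$. Among the attempts at an update, keep the first. Among the attempts at any other instruction, keep the one whose resulting frame is committed, if there is one. We show by induction on time that the kept attempts form a crash-free execution $E'$ of $\mathcal A$, and that the cells of $\mathcal A$ have the same contents in $E$ and $E'$.

Each committed attempt yields the same frame as the kept attempt, since either the two coincide or the instruction is an update and has no response. Thus a kept attempt starts from the same frame and memory in $E$ and $E'$, and has the same effect in both. A discarded attempt either is not an update, or repeats the latest instruction of its process in $E'$. In both cases it leaves the cells of $\mathcal A$ unchanged. This completes the induction.

Now consider an operation of $E$. If its first commit never happens, it has no effect and leaves $d$ unchanged. Otherwise it occurs in $E'$, over a subinterval of its interval in $E$. If it is also complete in $E$, then its frame has become idle, so it is complete in $E'$, $d$ has grown by one, and $r$ is its response. Hence a linearization of $E'$ serves for $E$, and \op{Detect} is correct.
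\end{proof}

From here until the proof of Theorem~\ref{thm:main}, all executions are crash-free.

\section{The \op{Bid} Building Block}\label{sec:bid}

The procedure \op{Bid} lets processes compete to make the next change to an object, and tells each of them whether it won, without using the response of any CAS.

\subsection{Intuitive description of \op{Bid}}

An object $\Obj$ keeps its state in a cell $Y$, which changes in \emph{rounds} $1,2,\dots$. A process that has read $y$ from $Y$ may \emph{bid} for round $k=y.\seq+1$, with a \emph{proposal} $u$ for the other two fields of $Y$. It puts the proposal and a ticket naming the round in its handle (Lines 1--2), and tries to place the handle in the election cell $X$ (Lines 3--4). It then works for whichever handle it finds in $X$: it marks that handle's ticket, and tries to copy that handle's proposal to $Y$ (Lines 5--8).

\begin{algorithm}[ht]
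\caption{Bidding for a round of object $\Obj$.}\label{alg:bid}
\begin{tabular}{rl}
& \kw{object cells:} $X=(\seq,\hndl)$, initially $(0,\mathit{null})$\\
& \phantom{\kw{object cells:}} $Y=(\seq,\bit,\val)$, initially $(0,0,\text{initial value})$\\
& \kw{handle cells:} $\Prop$, a pair $(\bit,\val)$, initially arbitrary\\
& \phantom{\kw{handle cells:}} $\Ticket$, a pair (object address, round), initially $\won:=(\mathit{null},0)$\\[4pt]
& \kw{procedure} $\op{Bid}(h,y,u)$, where $k$ stands for $y.\seq+1$\\
1: & \quad $h.\Prop\gets u$\\
2: & \quad $h.\Ticket\gets(\Obj,k)$\\
3: & \quad $g\gets X.\hndl$\\
4: & \quad $\op{Cam}(X,\,(k-1,g),\,(k,h))$\\
5: & \quad $(t,g)\gets X$\\
6: & \quad $\op{Cam}(g.\Ticket,\,(\Obj,t),\,\won)$\\
7: & \quad $u'\gets g.\Prop$\\
8: & \quad $\op{Cam}(Y,\,y,\,(k,u'))$\\
9: & \quad \kw{return} $h.\Ticket=\won$
\end{tabular}
\end{algorithm}

Callers will obey one rule: \emph{the argument $y$ comes from a read of $Y$ that the caller made after its previous bid, if any.} No other code modifies the cells of Algorithm~\ref{alg:bid}.

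\subsection{Proof of correctness of \op{Bid}}

Every change to $X$ or $Y$ adds one to that cell's sequence number. The \emph{winner} of round $k$ is the bid whose Line 4 raises $X.\seq$ to $k$. Round $k$ \emph{closes} when $Y.\seq$ becomes $k$.

\begin{lemma}\label{lem:rounds}
At all times $Y.\seq\le X.\seq\le Y.\seq+1$. A bid for round $k$ leaves $X.\seq\ge k$ after its Line 4, and $Y.\seq\ge k$ after its Line 8.
\end{lemma}

\begin{proof}
At Line 8, either $Y$ still equals $y$ and the \op{Cam} succeeds, or $Y.\seq\ge k$ already. For the rest, use induction on time. A bid for round $k$ follows a read of $Y.\seq=k-1$, so $X.\seq\ge k-1$ at its Line 3. If $X.\seq=k-1$ when it reaches Line 4, then $X$ has not changed since Line 3 and the \op{Cam} succeeds. Either way, $X.\seq\ge k$ afterwards. Thus Line 4 can raise $X.\seq$ only to $k\le Y.\seq+1$, and Line 8 can raise $Y.\seq$ only to $k\le X.\seq$.
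\end{proof}

In particular, Line 5 never reads a null handle. Also, by the calling rule, a process bids at most once for each round of each object.

\begin{lemma}\label{lem:winner}
When a round closes, $Y$ receives the proposal of that round's winner. A completed bid returns $\true$ if and only if it is a winner.
\end{lemma}

\begin{proof}
Let $\beta$ be the bid whose Line 8 closes round $k$. Before that step $Y.\seq<k$, so by Lemma~\ref{lem:rounds} the bid $\beta$ reads $(k,g)$ at Line 5, where $g$ is the winner's handle. By then the winner has executed Line 4, and by Lemma~\ref{lem:rounds} it cannot get past Line 8 while the round is not closed. So during Lines 6--7 of $\beta$, the cell $g.\Prop$ holds the winner's proposal, and $g.\Ticket$ is $(\Obj,k)$ or already $\won$. Hence $\beta$ copies that proposal to $Y$, and the ticket is $\won$ when the round closes. Only its owner can change it from $\won$, so the winner returns $\true$.

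Conversely, a ticket $(\Obj,k)$ in a handle $h$ is changed to $\won$ only by a process that has read $(k,h)$ from $X$. This happens only if the bid of $h$ for round $k$ is the winner.
\end{proof}

\begin{lemma}\label{lem:repeat}
Every update in \op{Bid} is repeatable.
\end{lemma}

\begin{proof}
Line 1 writes a cell that no other process modifies. The ticket written at Line 2 cannot be marked until $X$ has held $(k,h)$, which is not before the caller's Line 4. After Line 4 or Line 8, the sequence number of the cell is forever larger than the expected $k-1$, by Lemma~\ref{lem:rounds}. For Line 6, the owner of $g$ wrote the ticket $(\Obj,t)$ before $X$ held $(t,g)$, and never writes that ticket again. So once Line 6 has been executed, $g.\Ticket$ differs from $(\Obj,t)$ forever.
\end{proof}

\section{Durable Writable LLSC and Writable CAS}\label{sec:objects}

\subsection{Intuitive description of the algorithm}

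An \op{ECSC} or a \op{CAS} may fail when it loses a round, but a \op{Write} has to take effect however many rounds it loses. Writers therefore leave their values in a buffer $W$, which numbers them $1,2,\dots$. The field $Y.\bit$ is the parity of the number of buffered values applied so far. A process that is about to bid first compares this bit with $W.\seq$. If a value is waiting, the process bids with that value in place of its own.

Algorithm~\ref{alg:obj} implements both EC Writable LLSC and Writable CAS. The two types share Lines 10--20, except that only CAS objects execute Line 18.

\begin{algorithm}[ht]
\caption{EC Writable LLSC and Writable CAS, without crashes.}\label{alg:obj}
\begin{tabular}{rl}
& \kw{additional object cell:} $W=(\seq,\val)$, initially $(0,0)$\\[4pt]
& \kw{procedure} $\op{Help}(h,y)$\\
10: & \quad $w\gets W$\\
11: & \quad \kw{if} $w.\seq\bmod 2=y.\bit$ \kw{then return} $\false$\\
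12: & \quad $\op{Bid}(h,y,(1-y.\bit,\,w.\val))$; \ \kw{return} $\true$\\[3pt]
& \kw{procedure} $\op{Store}(h,y,v)$\\
13: & \quad \kw{if} $\op{Help}(h,y)$ \kw{then return} $\false$\\
14: & \quad \kw{return} $\op{Bid}(h,y,(y.\bit,\,v))$\\[3pt]
& \kw{procedure} $\op{Flush}(h)$\\
15: & \quad \kw{repeat twice:} $\{\,y\gets Y$; \ $\op{Help}(h,y)\,\}$\\[3pt]
& \kw{operation} $\op{Write}(h,v)$\\
16: & \quad $w\gets W$\\
17: & \quad $\op{Flush}(h)$\\
18: & \quad \kw{if} $Y.\val=v$ \kw{then return} $\true$ \qquad (CAS objects only)\\
19: & \quad $\op{Cam}(W,\,w,\,(w.\seq+1,v))$\\
20: & \quad $\op{Flush}(h)$; \ \kw{return} $\true$\\[4pt]
& \emph{EC Writable LLSC objects:}\\
21: & \kw{operation} $\op{ECLL}(h)$: \ $y\gets Y$; \ \kw{return} $(y.\val,y.\seq)$\\
22: & \kw{operation} $\op{ECVL}(h,s)$: \ \kw{return} $Y.\seq=s$\\
& \kw{operation} $\op{ECSC}(h,s,v)$\\
23: & \quad $y\gets Y$; \ \kw{if} $y.\seq\ne s$ \kw{then return} $\false$\\
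24: & \quad \kw{return} $\op{Store}(h,y,v)$\\[4pt]
& \emph{Writable CAS objects:}\\
25: & \kw{operation} $\op{Read}(h)$: \ \kw{return} $Y.\val$\\
& \kw{operation} $\op{CAS}(h,\old,\new)$\\
26: & \quad \kw{repeat twice:}\\
27: & \qquad $y\gets Y$; \ \kw{if} $y.\val\ne\old$ \kw{then return} $\false$\\
28: & \qquad \kw{if} $\old=\new$ \kw{then return} $\true$\\
29: & \qquad \kw{if} $\op{Store}(h,y,\new)$ \kw{then return} $\true$\\
30: & \quad \kw{return} $\false$
\end{tabular}
\end{algorithm}

Each call of \op{Store} makes exactly one bid, at Line 12 or at Line 14. Each such call, and each iteration of Line 15, uses a fresh read of $Y$. So the calling rule of Section~\ref{sec:bid} is obeyed.

\subsection{Proof of linearizability}

Fix an object. Call a round a \emph{write round} if its winner was called from Line 12, and a \emph{store round} if its winner was called from Line 14. At any moment, let $c$ be the number of write rounds that have closed. Every change to $W$ adds one to $W.\seq$. Let $v_j$ be the value in $W$ while $W.\seq=j$.

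\begin{lemma}\label{lem:flush}
\mbox{}
\begin{enumerate}
\item At all times $c\le W.\seq\le c+1$. The $j$th write round sets $Y.\val$ to $v_j$.
\item If $W.\seq\ge j$ when a \op{Flush} begins, then $c\ge j$ when it ends.
\end{enumerate}
\end{lemma}

\begin{proof}
The process that wins a round reads $Y$ and then reads $W$ at Line 10. From that read of $Y$ until the round closes, neither $Y$ nor $c$ changes. So write rounds flip $Y.\bit$ and store rounds preserve it, which gives $Y.\bit=c\bmod 2$. Consequently, if the inequalities of Part 1 hold at the winner's Line 10, then
\begin{equation}\tag{$*$}
\text{the round is a write round if and only if $W.\seq=c+1$ at that step.}
\end{equation}

We first prove Part 2 for any \op{Flush} during which the inequalities hold. Suppose that it ends with $c<j$. Then $c<j\le W.\seq\le c+1$ throughout the \op{Flush}, so $c=j-1$ and $W.\seq=j$ throughout. Both calls of \op{Help} therefore bid, and by Lemma~\ref{lem:rounds} two consecutive rounds close during the \op{Flush}. The winner of the second read $Y$ after the first closed, so its Line 10 also falls within the \op{Flush}. By $(*)$ the second round is a write round. But then $c$ changes during the \op{Flush}, a contradiction.

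Part 1, and with it Part 2 in general, now follows by induction on time. Two kinds of step change $c$ or $W$. When the $j$th write round closes, $(*)$ shows that its winner read $W.\seq=j$. So $c$ becomes $j\le W.\seq$, and $Y.\val$ becomes $v_j$ by Lemma~\ref{lem:winner}. When Line 19 raises $W.\seq$ to $w.\seq+1$, the earlier \op{Flush} at Line 17 has already ensured $c\ge w.\seq$.
\end{proof}

The next lemma justifies giving up a \op{CAS} after two tries.

\begin{lemma}\label{lem:change}
In a CAS object, of any two consecutive closed rounds, at least one changes $Y.\val$.
\end{lemma}

\begin{proof}
A store round changes the value, by Lines 27--28. So suppose that the two rounds are the $j$th and $(j+1)$st write rounds. The \op{Write} that put $v_{j+1}$ in $W$ read $W.\seq=j$ at Line 16, and $W$ did not change again before its Line 19. At its Line 18, Lemma~\ref{lem:flush} therefore gives $j\le c\le W.\seq=j$. So that step lies between the closings of the two rounds, when $Y.\val=v_j$. The \op{Write} did not return there, so $v_{j+1}\ne v_j$.
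\end{proof}

\begin{definition}[Linearization]\label{def:lin}
\mbox{}
\begin{enumerate}
\item An \op{ECSC} or \op{CAS} whose bid at Line 14 wins a round is linearized when that round closes.
\item A \op{Write} that executes Line 19 with $w.\seq=j-1$ is linearized when the $j$th write round closes. Among the writes placed there, the one whose Line 19 succeeded comes last.
\item An \op{ECSC} that returns $\false$ at Line 24 is linearized at its return.
\item A \op{CAS} that returns at Line 30 is linearized at a moment in its interval when $Y.\val\ne\old$.
\item Every other completed operation is linearized at its last read of $Y$.
\end{enumerate}
A pending operation that gets no point from the first two rules is left out.
\end{definition}

\begin{lemma}\label{lem:lin}
Algorithm~\ref{alg:obj} is linearizable, both as an EC Writable LLSC object and as a Writable CAS object.
\end{lemma}

\begin{proof}
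We first check that each point exists and lies in the interval of its operation. For rule 1 this is Lemma~\ref{lem:rounds}. For rule 2, Lemma~\ref{lem:flush} gives $c\le j-1$ at Line 16. After Line 19 we have $W.\seq\ge j$, whether or not the \op{Cam} succeeded, so $c\ge j$ once the \op{Flush} at Line 20 ends. For rule 4, the \op{CAS} made two bids, so two consecutive rounds closed in its interval. By Lemma~\ref{lem:change}, $Y.\val$ was not $\old$ throughout. Rules 3 and 5 need no argument.

We now show, by induction along the linearization, that all responses are correct and that the state of the object is $Y.\val$ for CAS, and $(Y.\val,Y.\seq)$ for EC LLSC. The cell $Y$ changes only when a round closes, and it then receives the winner's proposal.

When a store round closes, one operation is linearized. Just before the closing, $Y$ equals the $y$ that this operation tested at Line 23 or Line 27. So the specification requires it to succeed and store its value, which is what happens to $Y$. By Lemma~\ref{lem:winner}, these are exactly the operations whose \op{Store}, if completed, returns $\true$.

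When the $j$th write round closes, $Y.\val$ becomes $v_j$. Some number $q\ge1$ of writes are linearized there, and the last of them writes $v_j$. For EC LLSC, let each of them raise the sequence number by $1/q$.

An operation under rule 3 has completed a bid for round $s+1$, so $Y.\seq>s$ and it must fail. An operation under rule 4 must fail by the choice of its point. An operation under rule 5 returns at Line 18, 21, 22, 23, 25, 27, or 28. In each case, the specification applied to the state just read gives the same response and leaves the state unchanged.
\end{proof}

\subsection{Standard LLSC and the main theorem}

Standard LLSC is obtained from EC LLSC by the wrapper of \cite{JJJ}. Each process keeps sequence numbers in its private dictionary $D$, indexed by object.
\begin{itemize}
\item $\op{LL}$ obtains $(v,s)$ from \op{ECLL}, sets $D[\Obj]\gets s$, and returns $v$.
\item $\op{VL}$ and $\op{SC}(v)$ return $\false$ if $D$ has no entry for $\Obj$. Otherwise they return the response of $\op{ECVL}(D[\Obj])$ and $\op{ECSC}(D[\Obj],v)$, respectively.
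\item $\op{Write}(v)$ calls the \op{Write} of the EC object.
\item $\op{SC}$ and $\op{Write}$ delete the entry for $\Obj$ before returning.
\end{itemize}
Let $C$ be the number of pairs $(\pi,\Obj)$ such that process $\pi$ has performed an \op{LL} on $\Obj$ and has not since performed an \op{SC} or a \op{Write} on $\Obj$.

\begin{theorem}[Jayanti, Jayanti, and Jayanti \cite{JJJ}]\label{thm:main}
In the model of Section~\ref{sec:model}, each of Writable CAS, EC Writable LLSC, and (given the private dictionaries) Writable LLSC has an implementation for full-word values with the following properties.
\begin{enumerate}
\item It is durably linearizable and detectable.
\item Every operation is wait-free and takes $O(1)$ steps, and so do \op{Recover}, \op{Detect}, \op{CreateHandle}, and the constructor.
\item A new process may call \op{CreateHandle} at any time, and may then create objects and use existing ones.
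\item If $m$ objects have been created and $n$ processes have joined, the space is $O(m+n)$ for the first two types and $O(m+n+C)$ for the third.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first two types, let $\mathcal A$ be Algorithm~\ref{alg:obj}. It is linearizable by Lemma~\ref{lem:lin}, and its operations take $O(1)$ steps and use $O(1)$ local words. The updates inside \op{Bid} are repeatable by Lemma~\ref{lem:repeat}. The only other update is Line 19, which is repeatable because $W.\seq>w.\seq$ forever after it. So Lemma~\ref{lem:check} applies.

An object consists of the cells $X$, $Y$, and $W$. A handle consists of $\Prop$, $\Ticket$, two frames, and a bit. Both have constant size and are initialized in constant time. The code refers to a process only through its handle, and one handle serves for all objects. This proves all four properties.

For the third type, let $\mathcal A$ be the wrapper around Algorithm~\ref{alg:obj}. Linearize each operation at the point of the EC operation that it calls, or at its invocation if it calls none. The dictionaries are private, so we may regard their changes as occurring at these points. By induction, a process is in the context of $\Obj$ exactly when its entry $D[\Obj]$ exists and equals the current sequence number. Indeed, an \op{LL} makes both statements true for its caller. A \op{Write} or a successful \op{SC} makes both false for every process. A failed \op{SC} can delete only an entry that is already out of date. Hence the wrapper is linearizable.

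Its additional updates are writes to private memory, which are repeatable, so Lemma~\ref{lem:check} applies again. The dictionaries hold at most $C$ entries, plus one for each operation in progress, and so take $O(n+C)$ space.
\end{proof}

\section{Discussion and Remarks}

Crashes enter the proof only through Lemma~\ref{lem:check}. The rest turns on two invariants of the same form: the election cell is at most one round ahead of the state, and the buffer is at most one write ahead of it. The argument also gives slightly more than detectability requires, since \op{Detect} reports the response of every operation that takes effect, including reads and failed \op{CAS} operations.

Plain writes are only a convenience. Just before Line 2, the ticket is $\won$ or names a round that its owner lost, so no other process can change it. Every other write goes to a cell that only the writer modifies. Each write can therefore be replaced by a read followed by a \op{Cam}.

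The short proof has a cost in constant factors. Algorithm~\ref{alg:check} saves a frame after every instruction, even during a \op{Read}, so it writes to NVM more often than the algorithms of \cite{JJJ}. We make no claim about practical performance. Nor do we address the two questions left open in \cite{JJJ}: whether a departing process can reclaim its handle, and whether $\Omega(m+n)$ space is necessary.

\begin{thebibliography}{99}

\bibitem{AGW} Z.~Aghazadeh, W.~Golab, and P.~Woelfel. Making objects writable. In \emph{PODC}, 2014.

\bibitem{ABH} H.~Attiya, O.~Ben-Baruch, and D.~Hendler. Nesting-safe recoverable linearizability: Modular constructions for non-volatile memory. In \emph{PODC}, 2018.

\bibitem{BHR} O.~Ben-Baruch, D.~Hendler, and M.~Rusanovsky. Upper and lower bounds on the space complexity of detectable objects. In \emph{PODC}, 2020. arXiv:2002.11378.

\bibitem{BBFW} N.~Ben-David, G.~E. Blelloch, M.~Friedman, and Y.~Wei. Delay-free concurrency on faulty persistent memory. In \emph{SPAA}, 2019. arXiv:1806.04780.

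\bibitem{BW} D.~Bencivenga and P.~Woelfel. Making history-independence-preserving LL/SC swappable. arXiv:2611.33067, 2026.

\bibitem{BGGMS} G.~E. Blelloch, P.~B. Gibbons, Y.~Gu, C.~McGuffey, and J.~Shun. The parallel persistent memory model. In \emph{SPAA}, 2018. arXiv:1805.05580.

\bibitem{Memento} K.~Cho, S.~Jeon, A.~Raad, and J.~Kang. Memento: A framework for detectable recoverability in persistent memory. In \emph{PLDI}, 2023.

\bibitem{FHMP} M.~Friedman, M.~Herlihy, V.~Marathe, and E.~Petrank. A persistent lock-free queue for non-volatile memory. In \emph{PPoPP}, 2018.

\bibitem{HTT} V.~Hadzilacos, M.~Thiessen, and S.~Toueg. Generalized compare-and-swap and space-efficient universal constructions for the infinite-arrival model. arXiv:2605.19237, 2026.

\bibitem{Her} M.~Herlihy. A methodology for implementing highly concurrent data objects. \emph{ACM TOPLAS}, 15(5), 1993.

\bibitem{HW} M.~Herlihy and J.~Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM TOPLAS}, 12(3), 1990.

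\bibitem{IMS} J.~Izraelevitz, H.~Mendes, and M.~L. Scott. Linearizability of persistent memory objects under a full-system-crash failure model. In \emph{DISC}, 2016.

\bibitem{Jay} P.~Jayanti. A complete and constant time wait-free implementation of CAS from LL/SC and vice versa. In \emph{DISC}, pages 216--230, 1998.

\bibitem{JJJ} P.~Jayanti, S.~V. Jayanti, and S.~L. Jayanti. Durable algorithms for writable LL/SC and CAS with dynamic joining. arXiv:2302.00135, 2023. Conference version in \emph{DISC}, LIPIcs 281, pages 25:1--25:20, 2023.

\end{thebibliography}

\end{document}
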